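# Attainable rates of the kernel classification rule for a given decision boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual smoothness conditions, the approximation error of the naive kernel classification rule with bandwidth $h$ is $O(h^4)$. We determine which orders are possible when only the decision boundary is prescribed. Consider distributions whose weighted class densities cross transversally along a closed hypersurface in $\mathbb R^d$. For every $\beta>1$, the order $h^{2\beta}$ occurs for one of them if and only if the hypersurface belongs to the Nikolskii class $B^\beta_{2,\infty}$. The same condition characterizes the excess error probability $n^{-2\beta/(2\beta+d)}$, both for the kernel rule and for the nearest neighbor rule. Every attainable order is reached by an arbitrarily small change of the feature density, with the posterior probability unchanged. A fixed small bandwidth can give the rate $1/n$ on every analytic boundary, and if all small bandwidths give this rate, then the boundary is quasianalytic.

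AMS Classification: 62H30, 62G20, 41A27.

Key words and phrases: kernel rule, approximation error, decision boundary, inverse theorem, Nikolskii class, nearest neighbor rule

## 1 Introduction

Let $X$ be a feature vector in $\mathbb R^d$, $d\ge2$, with density $f$, and let $Y\in\{0,1\}$ be its label. Put
$$D(z)=2\,\mathbb P\{Y=1\mid X=z\}-1,\qquad \tilde f=fD .$$
The Bayes decision $g^*$ equals 1 exactly where $D>0$, and the zero set $B_0$ of $D$ is the decision boundary. The error probability $L(g)$ of a decision $g$ exceeds the Bayes error $L^*$ by
$$L(g)-L^*=\int_{\{g\ne g^*\}}|\tilde f(z)|\,dz$$
(Theorem 2.2 in [5]).

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and let $S_{z,h}$ be the ball with center $z$ and radius $h$. The naive kernel rule $g_{n,h}$ decides 1 at $z$ if and only if the vote
$$V(z)=\sum_{i=1}^n(2Y_i-1)\mathbb I_{\{X_i\in S_{z,h}\}}$$
is positive. We write $R_{n,h}=\mathbb E\{L(g_{n,h})\}-L^*$.

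Denote by $A_hF(z)$ the average of a function $F$ over $S_{z,h}$. Döring, Györfi and Walk [6] describe the approximation error of the rule by
$$\bar I_h=\int_{\{\operatorname{sign}A_h\tilde f\,\ne\,\operatorname{sign}\tilde f\}}|\tilde f(z)|\,dz ,$$
where $\operatorname{sign}0=-1$. For margin exponent 1, their best general bound is $\bar I_h=O(h^4)$. Yet their Example 1 has $\bar I_h$ of order $h^{2\beta}$ with arbitrarily large $\beta$, and in their Example 2 averaging does not move the boundary at all. In both examples the boundary is flat.

This suggests the following question. *Which decision boundaries allow an approximation error of order $h^{2\beta}$, and which allow it to vanish?*

For closed boundaries with transversal crossing, we show that the order $h^{2\beta}$ is possible exactly when the boundary has $\beta$ derivatives in the $L_2$ sense of Nikolskii. This holds for all $\beta>1$, although the kernel is nonnegative and only of second order.

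Section 2 contains the conditions. Section 3 reduces the error probability to an integral over the boundary. The characterization is proved in Section 4, and Section 5 treats a vanishing approximation error. Section 6 carries the characterization over to the nearest neighbor rule.

## 2 Boundary conditions

Let $Q=[-1,1]^d$. We call the distribution of $(X,Y)$ *regular* if it satisfies the following conditions.

– *The density condition.* The density $f$ vanishes outside $Q$ and lies between two positive constants on $Q$.

– *The smoothness condition.* On $Q$, the function $\tilde f$ has a $\theta$-Hölder gradient for some $0<\theta<1$.

– *The crossing condition.* The set $B_0=\{z\in Q: D(z)=0\}$ is nonempty and lies in the interior of $Q$, and $\nabla\tilde f\neq0$ on $B_0$.

Then $B_0$ is a compact hypersurface, and the margin conditions of [6] hold with exponent 1. An *$\varepsilon$-reweighting* of a regular distribution is a regular distribution with the same $D$ and with feature density $wf$, where $w$ is continuous and $|w-1|\le\varepsilon$.

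A *chart* is a cylinder $W=U\times(-r_0,r_0)$ in Cartesian coordinates $z=(x,y)$, where $U\subset\mathbb R^{d-1}$ is an open ball. We require that $\overline W$ lies in the interior of $Q$, that $\partial_y\tilde f>0$ on $\overline W$, and that
$$B_0\cap W=\{(x,\gamma(x)):x\in U\},\qquad|\gamma|<r_0/3 .$$
By the implicit function theorem, finitely many charts cover $B_0$, and each $\gamma$ has a $\theta$-Hölder gradient.

The Nikolskii class $N^\beta=B^\beta_{2,\infty}(\mathbb R^{d-1})$ consists of the functions $u\in L_2$ whose Fourier transform satisfies
$$\int_{|\omega|>t}|\hat u(\omega)|^2\,d\omega=O(t^{-2\beta}),\qquad t\to\infty .$$
It is preserved by multiplication with functions in $C_c^\infty$ (see [12]).

– *Boundary of smoothness $\beta$.* Near each of its points, $B_0$ coincides in suitable Cartesian coordinates with the graph of a $C^1$ function in $N^\beta$.

This property depends on the set $B_0$ alone.

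Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the distribution and on fixed auxiliary functions, but not on the sample size or on a scale parameter. The symbol $\asymp$ denotes two-sided bounds with such constants.

Fix a real Schwartz function $\psi$ on $\mathbb R^{d-1}$ with $\hat\psi(\omega)=1$ for $|\omega|\le1$ and $\hat\psi(\omega)=0$ for $|\omega|\ge2$. Let $\Pi_\tau$ be convolution with $\tau^{1-d}\psi(\cdot/\tau)$. If $u\in N^s$ has compact support and a $\theta$-Hölder gradient, then for $0<\tau\le1$
$$\|u-\Pi_\tau u\|_\infty\le C\tau^{1+\theta},\qquad\|\partial^\alpha\nabla\Pi_\tau u\|_\infty\le C_\alpha\tau^{-|\alpha|},\tag{1}$$
and
$$\|u-\Pi_\tau u\|_2\le C\tau^s,\qquad\|\partial^\alpha\Pi_\tau u\|_2\le C_\alpha\tau^{s-|\alpha|}\quad\text{if }|\alpha|>s.\tag{2}$$
Here (1) follows from Taylor's formula and differentiation of the kernel, and (2) from Plancherel's theorem on dyadic shells.

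## 3 Kernel classification

Hall and Kang [8] expanded the excess error probability for twice differentiable densities. We need a version for orders of magnitude that uses no second derivatives and has no remainder $o(h^4)$. With the surface measure on $B_0$, put
$$b(h)=\|A_h\tilde f\|_{L_2(B_0)} .$$

**Proposition 1.** *For every regular distribution there are $h_0,C_0>0$ such that $b$ is Lipschitz continuous on $(0,h_0]$ and, for $h\le h_0$ and $nh^d\ge C_0$,*
$$\bar I_h\asymp b(h)^2,\qquad R_{n,h}\asymp b(h)^2+\frac1{nh^d}.$$

*Proof.* The value $A_h\tilde f(z)$ is the average of $\tilde f(z+hv)$ over $|v|\le1$. This gives the Lipschitz property.

Cover $B_0$ by finitely many charts, and let $Q'$ be the rest of $Q$. On $Q'$ we have $|\tilde f|\ge c$. At least the fraction $2^{-d}$ of a small ball centered in $Q$ lies in $Q$. Hence, for small $h$, the function $A_h\tilde f$ has the sign of $\tilde f$ on $Q'$, and $|A_h\tilde f|\ge c$ there.

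On a chart, $A_h\tilde f\to\tilde f$ uniformly, together with the gradients. For small $h$, therefore, $A_h\tilde f(x,\cdot)$ has a single zero $y_h(x)$. It satisfies $|y_h|<r_0/2$, and
$$\frac{\tilde f(x,y)}{y-\gamma(x)}\asymp1,\qquad\frac{A_h\tilde f(x,y)}{y-y_h(x)}\asymp1.\tag{3}$$
The vertical segment over $x$ contributes to $\bar I_h$ an amount of order
$$|y_h(x)-\gamma(x)|^2\asymp|A_h\tilde f(x,\gamma(x))|^2 .$$
Integrating and summing over the charts, we get $\bar I_h\asymp b(h)^2$.

Put $\sigma=(nh^d)^{-1/2}$. For $z\in Q$, each summand of $V(z)$ is bounded by 1 and has mean $\operatorname{vol}(S_{z,h})A_h\tilde f(z)$. Its variance and third absolute moment are of order $h^d$. Bernstein's inequality gives
$$\mathbb P\{\operatorname{sign}V(z)\ne\operatorname{sign}A_h\tilde f(z)\}\le\exp\big(-c\,A_h\tilde f(z)^2/\sigma^2\big).$$
By (3),
$$R_{n,h}\le\bar I_h+Ce^{-c/\sigma^2}+C\sum_{\text{charts}}\int_U\int_{\mathbb R}\big(|t|+|y_h-\gamma|\big)e^{-ct^2/\sigma^2}\,dt\,dx\le C\big(b(h)^2+\sigma^2\big).$$

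For the lower bound, the Berry–Esseen inequality shows that the normal approximation to $\mathbb P\{V(z)\le0\}$ has error at most $C\sigma$. For small $\sigma$, the rule therefore differs from $g^*$ with probability at least $c$ on each of two intervals of $y$: the interval between $\gamma(x)$ and $y_h(x)$, and the interval $|y-y_h(x)|\le\sigma$. The integrals of $|y-\gamma(x)|$ over them are at least $|y_h-\gamma|^2/2$ and $\sigma^2$, respectively. Integration in $x$ completes the proof. ∎

## 4 Approximation error

For margin exponent 1, Kohler and Krzyżak [11] obtained an approximation error $O(h^2)$ under a Lipschitz condition. Two derivatives give $O(h^4)$, see [6, 8]. In dimension one, Hall and Kang [8] observed that the term $h^4$ can cancel at a single crossing point if the classes receive different bandwidths. Audibert and Tsybakov [2] reached the rate $n^{-2\beta/(2\beta+d)}$ for $\beta$-Hölder $D$ by local polynomial estimates.

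In function estimation, a rate of convergence is known to force Besov smoothness of the estimated function, see Kerkyacharian and Picard [10] and Bertin and Rivoirard [3]. Here the rate controls the averages of $\tilde f$ only on its zero set. The first lemma shows that this still forces smoothness of that set. Its proof uses a smoothed Newton step, a device familiar from Nash–Moser iteration.

**Lemma 1.** *Let $\beta>1$. If a regular distribution satisfies*
$$\int_0^hb(r)^2\,dr=O(h^{2\beta+1}),\qquad h\to0,\tag{4}$$
*then $B_0$ has smoothness $\beta$.*

*Proof.* Fix a chart $W$. Let $F$ be the product of $\tilde f$ with a smooth cutoff that is supported inside $Q$ and equals 1 near $B_0\cup\overline W$. Then $F$ has a $\theta$-Hölder gradient on $\mathbb R^d$. By (4), the Cauchy–Schwarz inequality and the boundedness of $F$,
$$\int_0^t\|A_rF\|_{L_2(B_0)}\,dr\le Ct^{\beta+1}\qquad\text{for all }t>0 .$$

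Choose a real radial Schwartz function $\phi(z)=\phi_0(|z|)$ with integral 1, such that $\hat\phi$ is supported in the unit ball. Put $F_h=F*h^{-d}\phi(\cdot/h)$. Since $\phi$ is a signed mixture of indicators of balls,
$$F_h=-\operatorname{vol}(S_{0,1})\int_0^\infty\phi_0'(r)\,r^d\,A_{rh}F\,dr .$$
We split this integral into unit intervals and use the rapid decay of $\phi_0'$. This gives the first of the bounds
$$\|F_h\|_{L_2(B_0)}\le Ch^\beta,\qquad\|\nabla F_h-\nabla F\|_\infty\le Ch^\theta.\tag{5}$$
The second follows from Hölder continuity.

Let $P(s)$ be the statement that $\zeta\gamma\in N^s$ for all $\zeta\in C_c^\infty(U)$. As $\gamma$ is $C^1$, $P(1)$ holds. We show that $P(s)$ implies $P(\min\{\beta,s+\theta/2\})$. Finitely many such steps give $P(\beta)$, which proves the lemma.

Assume $P(s)$, fix $\zeta$, and take $\zeta_1\in C_c^\infty(U)$ equal to 1 on the support of $\zeta$. Define $0<\kappa<1$ by
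$$(1-\kappa)(s+\theta)=s+\theta/2 .$$
For $h\le1$ put $\tau=h^{1-\kappa}\ge h$ and
$$q=\frac{\zeta_1}{\partial_yF(\cdot,\gamma)},\qquad q_\tau=\Pi_\tau q,\qquad\gamma_\tau=\Pi_\tau(\zeta_1\gamma).$$
Since $q$ is $\theta$-Hölder, we have $\|q-q_\tau\|_\infty\le C\tau^\theta$ and $\|\partial^\alpha q_\tau\|_\infty\le C_\alpha\tau^{-|\alpha|}$. Define
$$\Gamma(x)=\zeta(x)\big[\gamma_\tau(x)-q_\tau(x)F_h(x,\gamma_\tau(x))\big].$$

On the support of $\zeta$, the mean value theorem, (1) and (5) yield
$$q_\tau F_h(\cdot,\gamma_\tau)=q_\tau F_h(\cdot,\gamma)+(\gamma_\tau-\gamma)\big(1+O(\tau^\theta)\big).$$
Thus, by (2) and (5),
$$\|\zeta\gamma-\Gamma\|_2\le C\big(h^\beta+\tau^{s+\theta}\big)=C\big(h^\beta+h^{s+\theta/2}\big).\tag{6}$$

Next we show that the high frequencies of $\Gamma$ are negligible. Write
$$F_h(z)=\int_{|\xi|\le1/h}m_h(\xi)e^{i\xi\cdot z}\,d\xi,\qquad|m_h|\le C,\qquad \xi=(\xi',\xi_d).$$
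Then
$$\hat\Gamma(\omega)=\int\zeta\gamma_\tau e^{-i\omega\cdot x}\,dx-\int_{|\xi|\le1/h}m_h(\xi)\int\zeta q_\tau e^{i\Psi}\,dx\,d\xi,$$
where $\Psi(x)=(\xi'-\omega)\cdot x+\xi_d\gamma_\tau(x)$. Let $\Lambda=2+2\sup_{\tau\le1}\|\nabla\gamma_\tau\|_\infty$. For $|\omega|\ge\Lambda/h$, (1) gives
$$|\nabla\Psi|\ge|\omega|/2,\qquad|\partial^\alpha\nabla\Psi|\le C_\alpha|\omega|\tau^{-|\alpha|}.$$
The amplitudes $\zeta\gamma_\tau$ and $\zeta q_\tau$ have a fixed compact support, and their derivatives of order $j$ are $O(\tau^{-j})$.

We integrate by parts $k$ times, using $e^{i\Psi}=-i|\nabla\Psi|^{-2}\nabla\Psi\cdot\nabla e^{i\Psi}$ and the same identity for the linear phase. Each integral in $x$ is then bounded by $C_k(\tau|\omega|)^{-k}$. Hence
$$|\hat\Gamma(\omega)|\le C_kh^{\kappa k-d}(h|\omega|)^{-k},\qquad|\omega|\ge\Lambda/h .$$
For large $k$, the $L_2$ norm of $\hat\Gamma$ on this set is $O(h^\beta)$. Together with (6) and Plancherel's theorem, this shows that $\zeta\gamma\in N^{\min\{\beta,s+\theta/2\}}$. ∎

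For the converse, we would like a harmonic function that vanishes on $B_0$ with nonzero gradient. Such a function exists only if $B_0$ is analytic. We therefore solve the Cauchy problem for the Laplace equation approximately at each dyadic scale and join the solutions. The construction is of Whitney type and is in the spirit of Dyn'kin's pseudoanalytic extension [7].

**Lemma 2.** *Let $\beta>1$, let $\gamma\in N^\beta$ have compact support and a $\theta$-Hölder gradient, and let $\zeta\in C_c^\infty(\mathbb R^{d-1})$. There is a function $F$ on $\mathbb R^d$ with locally $\theta$-Hölder gradient, vanishing for $x\notin\operatorname{supp}\zeta$, such that*
$$F(x,\gamma(x))=0,\qquad\partial_yF(x,\gamma(x))=\zeta(x),\tag{7}$$
*and*
$$\Big\|\sup_{r\le h}|A_rF(\cdot,\gamma)|\Big\|_2\le Ch^\beta,\qquad0<h\le1.\tag{8}$$

*Proof. Step 1: one scale.* Fix an integer $m>\beta$. For a Schwartz function $u$ on $\mathbb R^{d-1}$, put $t=y-u(x)$ and
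$$T[u](x,y)=\sum_{i=1}^ma_i(x)\,t^i .$$
With $a_0=a_{m+1}=a_{m+2}=0$, we have $\Delta T[u]=\sum_{i=0}^mp_it^i$, where
$$p_i=\Delta a_i-(i+1)\big(2\nabla u\cdot\nabla a_{i+1}+a_{i+1}\Delta u\big)+(i+1)(i+2)\big(1+|\nabla u|^2\big)a_{i+2}.$$
Take $a_1=\zeta$, and determine $a_2,\dots,a_m$ successively from $p_0=\dots=p_{m-2}=0$. All the $a_i$ vanish outside the support of $\zeta$.

Let $v=(\zeta,\nabla u)$. We say that an expression has *weight* $k$ if it is a finite sum of terms
$$\Phi(v)\,\partial^{\alpha_1}v_{j_1}\cdots\partial^{\alpha_p}v_{j_p},\qquad|\alpha_1|+\dots+|\alpha_p|=k,$$
where $\Phi$ is a fixed smooth function and every $|\alpha_i|\ge1$. By induction, $a_i$ has weight $i-1$ and $p_i$ has weight $i+1$.

The Gagliardo–Nirenberg inequality [13] states that
$$\|\nabla^jv\|_{2k/j}\le C\|v\|_\infty^{1-j/k}\|\nabla^kv\|_2^{j/k},\qquad1\le j\le k .$$
By Hölder's inequality, an expression of weight $k\ge1$ thus has $L_2$ norm at most $C\|\nabla^kv\|_2$, as long as $\|v\|_\infty$ stays bounded.

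For $l\ge0$ put
$$\delta_l=2^{-l},\qquad\gamma_l=\Pi_{\delta_l}\gamma,\qquad T_l=T[\gamma_l].$$
By (1) and (2), the coefficients belonging to $T_l$ satisfy
$$\|a_i\|_\infty\le C\delta_l^{1-i},\qquad\|p_i\|_2\le C\delta_l^{\beta-i-2}.\tag{9}$$
The second bound is needed only for $i=m-1,m$, and there $i+2>\beta$.

Choose $M$ such that, for every $l$, all points within distance $\delta_l$ of the graph of $\gamma$ satisfy $|y-\gamma_l(x)|\le M\delta_l$. At these points,
$$|\Delta T_l(x,y)|\le E_l(x):=\sum_{i=m-1}^m|p_i(x)|(M\delta_l)^i,\qquad\|E_l\|_2\le C\delta_l^{\beta-2}.\tag{10}$$

*Step 2: consecutive scales.* Put
$$e_l=\sum_{|\alpha|\le m+2}\delta_l^{|\alpha|}\,|\partial^\alpha(\gamma_{l+1}-\gamma_l)| .$$
The Fourier transform of $\gamma_{l+1}-\gamma_l$ is supported in $|\omega|\le4/\delta_l$. Bernstein's inequality for band-limited functions, (1) and (2) give
$$\|e_l\|_\infty\le C\delta_l^{1+\theta},\qquad\|e_l\|_2\le C\delta_l^\beta.\tag{11}$$

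A partial derivative of $T[u]$ of order $j\le2$ is a sum of powers $t^i$ with coefficients of weight $i+j-1$. For every $\delta>0$ it can therefore be written as
$$\delta^{1-j}H\Big(t/\delta,\ \big(\delta^{|\alpha|}\partial^\alpha v\big)_{|\alpha|\le m+1}\Big),$$
with a smooth function $H$ that depends neither on $u$ nor on $\delta$.

Take $\delta=\delta_l$ and $|y-\gamma_l(x)|\le2M\delta_l$. The arguments of $H$ for $u=\gamma_l$ and for $u=\gamma_{l+1}$ are bounded uniformly in $l$, and they differ by at most $Ce_l(x)/\delta_l$. So $|\nabla^j(T_{l+1}-T_l)|\le C\delta_l^{-j}e_l(x)$ on this strip.

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $[-2,2]$, and put
$$G_l(x,y)=\chi\Big(\frac{y-\gamma_l(x)}{M\delta_l}\Big)\,(T_{l+1}-T_l)(x,y).$$
The derivatives of order $j$ of the cutoff factor are $O(\delta_l^{-j})$. Hence, on all of $\mathbb R^d$,
$$|\nabla^jG_l(x,y)|\le C\delta_l^{-j}e_l(x)\le C\delta_l^{1+\theta-j},\qquad j=0,1,2.\tag{12}$$

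*Step 3: summation.* Define $F=T_0+\sum_{l\ge0}G_l$. By (12), the series and its gradient converge uniformly. The gradient of the series is $\theta$-Hölder, because
$$\sum_l\min\big\{\delta_l^\theta,\ \delta_l^{\theta-1}|z-z'|\big\}\le C|z-z'|^\theta .$$

Within distance $\delta_k$ of the graph, the cutoff factors with $l<k$ equal 1. There we have
$$F=T_k+\sum_{l\ge k}G_l.\tag{13}$$
On the graph itself, (1) and (9) give $|T_k|\le C|\gamma-\gamma_k|$ and $\partial_yT_k=\zeta+O(\delta_k^\theta)$. Letting $k\to\infty$ in (13) proves (7).

By the divergence theorem, the mean of a $C^2$ function $T$ over the sphere of radius $r$ around $z$ has derivative $(r/d)A_r\Delta T(z)$ with respect to $r$. Therefore
$$|A_rT(z)-T(z)|\le r^2\sup_{s\le r}|A_s\Delta T(z)| .$$
Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\mathbb R^{d-1}$. If a function is dominated on a ball by a function $E$ of $x$ alone, then its average is at most $C\mathcal ME$ at the center. So (10), (12) and (13) yield
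$$\sup_{r\le\delta_k}|A_rF(\cdot,\gamma)|\le C\Big(|\gamma-\gamma_k|+\delta_k^2\,\mathcal ME_k+\sum_{l\ge k}\mathcal Me_l\Big).$$
The operator $\mathcal M$ is bounded on $L_2$. By (2), (10) and (11), the right side has $L_2$ norm at most $C\delta_k^\beta$. Choosing $k$ with $\delta_{k+1}<h\le\delta_k$ proves (8). ∎

The next lemma turns such a function into a distribution.

**Lemma 3.** *Consider a regular distribution and $0<\varepsilon<1$. Let $F$ have a Hölder gradient near $B_0$. Assume that on $B_0$ we have $F=0$ and $\nabla F=\lambda\nabla\tilde f$, with a function $\lambda$ satisfying $|\lambda-1|\le\varepsilon/4$. Then there is an $\varepsilon$-reweighting for which $w\tilde f$ is a positive constant multiple of $F$ near $B_0$.*

*Proof.* In a chart, $F/\tilde f$ equals $\partial_yF/\partial_y\tilde f$ at an intermediate point. Thus $F/\tilde f$ extends continuously to $B_0$ with value $\lambda$, and $|F/\tilde f-1|\le\varepsilon/3$ in a neighborhood of $B_0$. Take a smooth $0\le\chi\le1$ that is supported in this neighborhood and equals 1 near $B_0$. Put
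$$w_0=1+\chi\,(F/\tilde f-1),\qquad w=w_0\Big/\int w_0f .$$
Then $|w-1|\le\varepsilon$. The function $w_0\tilde f=(1-\chi)\tilde f+\chi F$ has a Hölder gradient that does not vanish on $B_0$, so the new distribution is regular. ∎

We consider bandwidths with
$$h_n\to0,\qquad nh_n^d\to\infty,\qquad|h_{n+1}-h_n|=O(n^{-1/2}).\tag{14}$$
The last requirement only excludes large jumps. All sequences $cn^{-a}(\log n)^{a'}$ with $0<a<1/d$ satisfy (14).

**Theorem 1.** *Consider a regular distribution with decision boundary $B_0$, and let $\beta>1$. The following statements are equivalent.*

*(a) The boundary $B_0$ has smoothness $\beta$.*

*(b) For every $0<\varepsilon<1$ there is an $\varepsilon$-reweighting for which $\bar I_h\asymp h^{2\beta}$ as $h\to0$, and*
$$R_{n,h_n}\asymp n^{-2\beta/(2\beta+d)}\qquad\text{for }h_n=n^{-1/(2\beta+d)}.$$

*(c) For some regular distribution with boundary $B_0$ and some bandwidths satisfying (14), we have $R_{n,h_n}=O(n^{-2\beta/(2\beta+d)})$.*

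*(d) For some regular distribution with boundary $B_0$, we have $\bar I_h=O(h^{2\beta})$.*

*Proof.* Assume (a). Cover $B_0$ by charts $W_1,\dots,W_J$ whose graph functions are restrictions of functions admissible in Lemma 2. Take a continuous partition of unity $\pi_1,\dots,\pi_J$ on $B_0$, with $\pi_j$ compactly supported in $B_0\cap W_j$. Choose $\zeta_j\in C_c^\infty(U_j)$ such that
$$\big|\zeta_j/\partial_y\tilde f-\pi_j\big|\le\frac{\varepsilon}{4J}\qquad\text{on }B_0\cap W_j .$$

Apply Lemma 2 in the $j$-th chart with $\zeta_j$. Multiply the result by a smooth function of $y$ that equals 1 for $|y|\le r_0/2$ and has compact support in $(-r_0,r_0)$. The product $F_j$ has compact support in $W_j$. Small balls centered on $B_0\cap W_j$ are not affected by this cutoff, and small balls centered on $B_0\setminus W_j$ miss the support of $F_j$.

The sum $F=\sum_jF_j$ vanishes on $B_0$. Its gradient is normal to $B_0$, and by (7) it satisfies the assumption of Lemma 3. By (8), for small $h$,
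$$\Big\|\sup_{r\le h}|A_rF|\Big\|_{L_2(B_0)}\le Ch^\beta.\tag{15}$$

To make the order exact, we add a power term as in Example 1 of [6]. Since $|\nabla F|\ge c$ on $B_0$, we have $A_h(|F|^\beta)\asymp h^\beta$ uniformly on $B_0$. Moreover, $|F|^\beta$ has a Hölder gradient that vanishes on $B_0$. For a large constant $K$, the function $F+K|F|^\beta$ therefore satisfies (15) and the assumption of Lemma 3, and
$$\big\|A_h(F+K|F|^\beta)\big\|_{L_2(B_0)}\asymp h^\beta .$$
Lemma 3 and Proposition 1 now give (b). Clearly (b) implies (c).

Assume (c). Proposition 1 bounds both $b(h_n)^2$ and $1/(nh_n^d)$ by $Cn^{-2\beta/(2\beta+d)}$. The second bound gives $h_n\ge cn^{-1/(2\beta+d)}$, and so
$$b(h_n)+n^{-1/2}\le Cn^{-\beta/(2\beta+d)}\le Ch_n^\beta .$$
For small $h$, let $n$ be the first index with $h_n\le h$. By the Lipschitz continuity of $b$ and (14),
$$b(h)\le b(h_n)+C(h_{n-1}-h_n)\le Ch_n^\beta\le Ch^\beta .$$
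This proves (d). Finally, (d) implies (4) by Proposition 1, and Lemma 1 gives (a). ∎

The implication from (c) to (a) is a lower bound for each individual distribution. If $B_0$ does not have smoothness $\beta$, then every regular distribution with this boundary satisfies
$$\limsup_{n\to\infty}\,n^{2\beta/(2\beta+d)}R_{n,h_n}=\infty$$
for all bandwidths as in (14).

The orders with $\beta>2$ have no counterpart in the estimation of $\tilde f$. Indeed, $h^{-2}(A_h\tilde f-\tilde f)$ converges to $\Delta\tilde f/(2d+4)$ in the sense of distributions. By the maximum principle, this limit is not zero in a region enclosed by $B_0$. So the $L_1$ bias there is always at least $ch^2$.

*Example 1.* Let $d=2$, and let $B_0$ be a stadium, formed by two parallel segments and two half circles. A regular distribution with this boundary is obtained by taking $f$ uniform and $D$ a smooth truncation of the signed distance. At each junction the second derivative of $\gamma$ jumps, so the localized Fourier transform has exact order $|\omega|^{-3}$. Thus $B_0$ has smoothness $\beta$ if and only if $\beta\le5/2$.

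For the stadium, the best attainable powers are therefore
$$\bar I_h\asymp h^5,\qquad R_{n,h_n}\asymp n^{-5/7}.$$
This is faster than the standard rate $n^{-2/3}$ for twice continuously differentiable $\tilde f$, although no regular distribution with this boundary has such an $\tilde f$.

## 5 Vanishing approximation error

By Proposition 1, the rule with a small fixed bandwidth $h$ is consistent exactly when $\bar I_h=0$, and then $R_{n,h}\asymp1/n$. We ask for which boundaries this can hold for all small $h$.

If the spherical means of a nonzero compactly supported function vanish for all radii, then their centers lie in a proper algebraic set, see Agranovsky and Quinto [1]. That argument uses moments and does not apply to small radii only. The function class that appears below also occurs in Rudin's work [14] on division in classes of smooth functions.

**Theorem 2.** *Consider a regular distribution.*

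*(a) If $B_0$ is real analytic, then for every $0<\varepsilon<1$ there is an $\varepsilon$-reweighting with $\bar I_h=0$ for all small $h$.*

*(b) If $\bar I_h=0$ for all small $h$, then in every chart $\gamma$ is infinitely differentiable, and*
$$\|\partial^\alpha\gamma\|_\infty\le(C\,m\log m)^m\qquad\text{for }|\alpha|=m\ge2,\tag{16}$$
*with $C$ independent of $m$. In particular, $B_0$ contains no line segment.*

*Proof.* (a) Approximate $|\nabla\tilde f|$ uniformly on $B_0$ by a polynomial $\zeta$. By the Cauchy–Kovalevskaya theorem, there is a harmonic function $F$ near $B_0$ that vanishes on $B_0$ and has derivative $\zeta$ in the normal direction $\nabla\tilde f/|\nabla\tilde f|$. The mean value property gives $A_hF=0$ on $B_0$ for small $h$. Now apply Lemma 3 and Proposition 1.

(b) Fix a chart $W$. By Proposition 1, we can choose $a>0$ such that $A_h\tilde f=0$ on $B_0$ for $h\le2\sqrt a$. We also require that the $2\sqrt a$-neighborhood of $W$ lies in $Q$ and that $\partial_y\tilde f\ge c$ there. All constants below are independent of $m$.

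We use the classical construction of cutoffs by repeated convolution (Section 1.3 in [9]). Put
$$H_m=\sum_{j=1}^{m+1}\frac1j,\qquad t_j=\frac a{jH_m}.$$
Let $\chi$ be the convolution of the indicator of $[-2a,2a]$ with the uniform densities on $[-t_j,t_j]$, $j=1,\dots,m+1$. Then $\chi\in C^m$ is nonnegative, equals 1 on $[-a,a]$ and is supported in $[-3a,3a]$. Moreover,
$$|\chi^{(j)}|\le\frac1{t_1\cdots t_j}=j!\,(H_m/a)^j,\qquad0\le j\le m .$$

Put $K_m(z)=\chi(|z|^2)$. The function $v\mapsto K_m(z+v)$ has the same derivatives at 0, up to order $m$, as the polynomial
$$\sum_{j=0}^m\frac{\chi^{(j)}(|z|^2)}{j!}\,(2z\cdot v+v\cdot v)^j .$$
This polynomial is bounded by 2 on a complex polydisc of radius $c/H_m$. Cauchy's estimate gives $|\partial^\alpha K_m|\le2\,\alpha!\,(CH_m)^{|\alpha|}$ for $|\alpha|\le m$.

The kernel $K_m$ is a mixture of indicators of balls of radius at most $2\sqrt a$. Hence $F=K_m*\tilde f$ vanishes on $B_0$. On $W$ we have $\nabla F=K_m*\nabla\tilde f$, and so
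$$\partial_yF\ge c,\qquad|\partial^\alpha\nabla F|\le C\,\alpha!\,(CH_m)^{|\alpha|}\quad\text{for }|\alpha|\le m.\tag{17}$$
In particular, $\gamma\in C^m$.

Move the origin to any point of $B_0\cap W$, and let $P$ be the Taylor polynomial of $F$ of degree $m$ there. By (17),
$$|\nabla P-\nabla P(0)|\le\partial_yP(0)/2$$
on a complex polydisc of radius $\varrho=c_1/H_m\le1$. Let $x$ lie in a polydisc of radius $c_2/H_m$, with $c_2$ small enough. Then $y\mapsto y-P(x,y)/\partial_yP(0)$ is a contraction of the disc $|y|\le\varrho$ into itself. Its fixed point $y(x)$ is holomorphic, is bounded by 1, and solves $P(x,y(x))=0$.

The derivatives of an implicit function up to order $m$ depend only on the derivatives of its equation up to order $m$. Therefore, for $|\alpha|=m$,
$$|\partial^\alpha\gamma(0)|=|\partial^\alpha y(0)|\le m!\,(H_m/c_2)^m ,$$
which proves (16).

Since $\sum1/(m\log m)=\infty$, the Denjoy–Carleman theorem (Theorem 1.3.8 in [9]) applies. It says that a function on an interval that satisfies the bounds (16), and vanishes to infinite order at a point, is identically zero. If $B_0$ contained a segment, then by compactness it would contain a maximal one. In a chart at an endpoint, restrict $\gamma$ to the projected line and subtract the affine function describing the segment. The difference vanishes on one side of the endpoint, hence on both. This contradicts maximality. ∎

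*Example 2.* On an ellipse, the rate $1/n$ is attainable with every small fixed bandwidth. A square whose corners are rounded in a $C^\infty$ way allows every order $h^{2\beta}$, by Theorem 1. However, for every regular distribution with that boundary there are arbitrarily small $h$ with $\bar I_h>0$.

## 6 Nearest neighbor classification

Samworth [15] showed that nearest neighbor rules with nonnegative weights have the optimal order $n^{-4/(d+4)}$ when their leading bias constant is not zero. He obtained faster rates with negative weights. We determine the boundaries on which the unweighted rule can reach such rates.

Put $a=2\beta/(2\beta+d)$ and $k_n=\lceil n^a\rceil$. Let $R_n'$ be the expected excess error probability of the majority vote among the $k_n$ nearest neighbors, with voting ties decided as 0.

**Theorem 3.** *Let $\beta>1$. If a regular distribution has $R_n'=O(n^{-a})$, then $B_0$ has smoothness $\beta$. Conversely, if $B_0$ has smoothness $\beta$, then the reweightings constructed for Theorem 1 have $R_n'=O(n^{-a})$.*

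*Proof.* As in Chaudhuri and Dasgupta [4], we condition on the distance $\rho$ from $z\in Q$ to its $(k_n+1)$-th neighbor. Given $\rho$, the vote is a sum of $k_n$ independent signs with mean $A_\rho\tilde f(z)/A_\rho f(z)$.

We prove the converse first. Let $h=C(k_n/n)^{1/d}$, with $C$ so large that $\mathbb P\{X\in S_{z,h}\}\ge2k_n/n$ for all $z\in Q$ and large $n$. Chebyshev's inequality gives $\mathbb P\{\rho>h\}\le2/k_n$. In a chart, put
$$s(x)=\sup_{r\le h}|y_r(x)-\gamma(x)| .$$
By (3) and (15), $\|s\|_2\le Ch^\beta$.

If $\rho\le h$ and $|y-\gamma(x)|>2s(x)$, then (3) and Hoeffding's inequality bound the conditional probability of disagreeing with $g^*$ by $\exp(-ck_n|y-\gamma(x)|^2)$. Outside the charts the bound is $e^{-ck_n}$. Integration against $|\tilde f|$ gives
$$R_n'\le C\big(h^{2\beta}+1/k_n\big)=O(n^{-a}).$$

Now assume that $R_n'=O(n^{-a})$. Given $\rho$, the vote has the sign of $A_\rho\tilde f(z)$ with probability at least $1/4$, by comparison with fair signs. If $\varphi_{n,z}$ denotes the density of $\rho$, then
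$$R_n'\ge\frac14\int|\tilde f(z)|\int\mathbb I_{\{\operatorname{sign}A_r\tilde f(z)\ne\operatorname{sign}\tilde f(z)\}}\,\varphi_{n,z}(r)\,dr\,dz.\tag{18}$$
For small $r$, only points $z$ in the charts contribute. For these, $u(r)=\mathbb P\{X\in S_{z,r}\}$ satisfies $u(r)\asymp r^d$, and $u'(r)\asymp r^{d-1}$ almost everywhere. Furthermore,
$$\varphi_{n,z}(r)=n\,u'(r)\,\mathbb P\{\operatorname{Bin}(n-1,u(r))=k_n\}.$$

Define $\nu$ by $u(r)=\nu^{a-1}$, so that $\nu\asymp r^{-(2\beta+d)}$. If $|n-\nu|\le\nu^{1-a/2}$, then both $(n-1)u(r)$ and $k_n$ equal $\nu^a+O(\nu^{a/2})$. By Stirling's formula, the binomial probability is then at least $c\nu^{-a/2}$. Summation over these $n$ gives
$$\sum_n\varphi_{n,z}(r)\ge c\,\nu^{2-a}u'(r)=c\,\nu\,\frac{u'(r)}{u(r)}\ge\frac{c\nu}r .$$

For $h\le r\le2h$, all these $n$ lie in $[cN,CN]$, where $N=h^{-(2\beta+d)}$. Summing (18) over this range, we get
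$$\frac Nh\int_h^{2h}\bar I_r\,dr\le C\sum_{cN\le n\le CN}R_n'\le CN^{1-a}=CNh^{2\beta}.$$
Proposition 1 and summation over dyadic intervals yield (4), and Lemma 1 applies. ∎

## 7 Conclusion

Among regular distributions, the polynomial rates available to the naive kernel rule are determined by the decision boundary alone. For every $\beta>1$, the approximation error $h^{2\beta}$ and the excess error probability $n^{-2\beta/(2\beta+d)}$ are attainable exactly on boundaries of class $B^\beta_{2,\infty}$, with no loss in the exponent and no logarithmic factor. The same boundaries allow this rate for the unweighted nearest neighbor rule. Thus the high orders in the flat examples of Döring, Györfi and Walk [6] persist on closed curved boundaries, and roughness of the boundary is the only obstruction.

The obstruction applies to every single regular distribution. The fast rates are obtained for specially chosen feature densities, which exist arbitrarily close to any given one. They are not uniform rates over a smoothness class.

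For an approximation error that vanishes at all small bandwidths, analyticity of the boundary is sufficient and the quasianalytic bound (16) is necessary. These two conditions differ by the factor $\log m$ in (16), and we do not know whether it can be removed.
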